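# CAGE: Certified Privacy Audits with Generated Non-Members

Claude

*Autonomous unpublished manuscript*

## Abstract

We present CAGE, an audit that turns one trained model, a sample of its training members and a generator into a finite-sample lower bound on the differential privacy parameter ε. The bound is valid for every data distribution and every generator. It needs no real non-members, closeness constant, overlap condition or propensity model. It combines a sharp binomial tail bound under χ²-closeness with a certificate of that closeness computed from the members. On a randomized-response histogram with $k$ cells and $m$ members, we prove that CAGE is optimal among all valid audits, and that no such audit has power when $m\ll\sqrt k$.

## 1 Introduction

A privacy audit converts the success of a membership inference attack (MIA) into a lower bound on the parameter of Differential Privacy (DP) [1]. Standard audits randomize the training set [2, 3], which cannot be done once a model is trained. PANORAMIA, due to Kazmi et al. [4], instead draws non-members from a generator $G$. Its main theorem assumes that $G$ is *$c$-close* to the data distribution $D$, meaning $D\le e^cG$. Under ε-DP, correct membership guesses are then dominated by Bernoulli trials with odds $e^{c+\epsilon}$.

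The constant $c$ is unknown. PANORAMIA reports the difference of two lower bounds, on $c+\epsilon$ and on $c$, and this difference can exceed ε. Its authors leave a true lower bound open, and suggest bounding $c$ from above. The strongest later result, by Cebere et al. [5], is valid when exact or conservative propensity scores are supplied. As Tang et al. [6] observe, both methods are sound only if the shift between $D$ and $G$ has already been upper-bounded. We therefore ask: *can an audit with generated non-members be valid when nothing is assumed about the generator, and at what cost?*

**Our contributions.** We answer both questions.

1. We strengthen the tail bound of [4] (§4.1). Our bound needs only average (χ²) closeness and has a closed form. Over an explicit parameter range it is attained with equality at every sample size. Under $c$-closeness itself it permits strictly less recall than [4].
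2. We remove the closeness assumption and obtain a lower confidence bound on ε for all $D$ and $G$ (§4.2). One version works on a partition of the data space, and another on arbitrary bounded features.
3. We prove matching limits for *all* valid audits on a randomized-response histogram (§5). For $\epsilon\le\ln3$, $k\ge m^{4/3}$ and $\chi^2(D\|G)\le v$, the smallest possible worst-case gap to the true ε is of order
$$\min\Big\{\epsilon,\ \frac{v+\sqrt k/m}{\epsilon}\Big\}.$$
For small fixed $v$ and $m\ll k\ll m^2$, we find the best certifiable value exactly.

## 2 Background and Related Work

**Definition 1 (DP [1]).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(x)\in O]\le e^\epsilon\,\mathbb P[M(x')\in O]+\delta$ for every event $O$ and all datasets $x,x'$ that differ by replacing one record. It is ε-DP if $\delta=0$.

Kazmi et al. state DP for adding or removing a record. In their game, however, the hidden member stays in the training set when a generated point is shown, so the two cases differ by a replacement. We therefore use replacement. Half of any lower bound we report is a lower bound on the add/remove parameter of pure DP. Appendix B treats $\delta>0$.

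We write $D(h)=\mathbb E_{X\sim D}h(X)$ and
$$\varphi_\epsilon(p)=\frac{e^\epsilon p}{1+(e^\epsilon-1)p}.$$
All maps are assumed measurable.

**Audits with a known distribution.** Steinke et al. [2] introduced binomial domination for one-run audits, and Mahloujifar et al. [3] treat $f$-DP. Swanberg et al. [7] show that guesses with prior success probability $p$ are dominated by Bernoulli$(\varphi_\epsilon(p))$ trials. Their bound requires the exact prior, and they raise approximate priors as an open direction. Rossi et al. [8] obtain a known prior from identifiers such as hashes.

**Audits under distribution shift.** Cebere et al. [5] correct for shift by composing it with the mechanism, or pointwise through propensity scores. They handle estimated scores by a bootstrap. Yang et al. [9] transport attack scores under invariance and error-growth assumptions. Our guarantee needs none of these inputs. Haghifam et al. [10] study the complementary question of how many reference samples an attack needs.

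**Measuring closeness.** Our certificate uses the unbiased estimator of squared maximum mean discrepancy [11]. On a partition it counts collisions, the standard tool for testing a $k$-cell distribution with about $\sqrt k$ samples [12, 13, 14].

## 3 CAGE

As in [4], the generator may be trained on a separate split of the known members. We condition on that split, on $G$, on any feature maps, and on the rest of the training set. Given these, the audit members $X_1,\dots,X_m$, with $m\ge2$, are i.i.d. from an unknown $D$. The target model is $f=M(X_1,\dots,X_m)$.

The auditor fixes a partition of the data space into $k$ cells with generator masses $G_y>0$. Cells may be table rows, $n$-grams or quantized embeddings. Since any $G$ is allowed, the masses may be smoothed frequencies from a large synthetic sample.

**Phase 1** counts pairs of members that share a cell and derives an upper bound on the shift. It does not use $f$.

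**Phase 2** runs an MIA with false positive rate at most $\alpha\in(0,1)$ under $G$, and lower-bounds its recall. Both phases use the same members.

The two bounds are combined by a function Λ. Set $\Lambda(\alpha,\tau,v)=0$ if $\tau\le\alpha+\sqrt{v\alpha(1-\alpha)}$. Otherwise set
$$\Lambda(\alpha,\tau,v)=-\ln\Big(1-\frac{u_+}{\tau}\Big),\qquad u_+=\frac{\tau-\alpha+\sqrt{(\tau-\alpha)^2-v\alpha(1-\alpha)}}{2(1-\alpha)}.\tag{1}$$
The function Λ is nonincreasing in $v$. In τ it is nondecreasing and left-continuous, and it is strictly increasing where positive. For $v=0$ and $\tau>\alpha$ it equals the log odds ratio $\ln\frac{\tau(1-\alpha)}{\alpha(1-\tau)}$.

> **Algorithm 1 (CAGE).** Input: $f$, the members, $G$, a partition, a rate α and a level β.
>
> 1. Compute $v_{\rm ub}$ by (3), using the cell features (2).
> 2. Play the game of Definition 2 with tests that are constant on cells and satisfy $G(h)\le\alpha$. Let $T$ be the number of flagged members.
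> 3. Set $\tau_{\rm lb}=\inf\{\tau\in[0,1]:\mathbb P[\mathrm{Bin}(m,\tau)\ge T]>\beta/2\}$, with $T$ held at its observed value.
> 4. Return $\hat\epsilon=\Lambda(\alpha,\tau_{\rm lb},v_{\rm ub})$.

## 4 Quantifying Privacy Leakage with CAGE

Generated data is unlimited, so the false positive rate can be fixed by design. Our game therefore omits the coin flips of [4] and scores every member.

**Definition 2 (Privacy game).** Fix a nonempty convex class $\mathcal H$ of tests $h:\mathcal X\to[0,1]$. For $i=1,\dots,m$, the attack chooses $h_i\in\mathcal H$ using $f$, $X_1,\dots,X_{i-1}$ and its own coins. Member $i$ is then flagged with probability $h_i(X_i)$. The number of flagged members is $T$.

### 4.1 Testing the Generator and the Mechanism

**Definition 3 ($v$-closeness).** $G$ is $v$-close to $D$ if $\chi^2(D\|G)=\mathrm{Var}_G(dD/dG)\le v$.

**Remark 1.** A generator that is $c$-close in the sense of [4] has $\chi^2(D\|G)\le e^c-1$. In the other direction, an arbitrarily small $v>0$ allows $c=\infty$.

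**Remark 2.** Closeness of this kind can be measured. Let ψ map $\mathcal X$ into a separable Hilbert space, with $\|\psi\|\le R$ and $G(\psi)=0$, and put $v_\psi=\|D(\psi)\|^2$. For the cell features
$$\psi(x)_y=\frac{\mathbf 1\{x\in\text{cell }y\}-G_y}{\sqrt{G_y}},\qquad R^2=\frac1{\min_yG_y},\tag{2}$$
$v_\psi$ is the χ² divergence between the cell marginals of $D$ and $G$.

We first bound the generator's error. For $p=1,2$, let $U_p$ be the average of $\langle\psi(X_i),\psi(X_j)\rangle^p$ over pairs $i\ne j$. With $B=4/\beta$, define
$$\hat\omega=\frac{\sqrt{2U_2}}m+\frac{5BR^2}{m^2},\qquad v_{\rm ub}=\Big(\sqrt{B\hat\omega}+\sqrt{(U_1+(1+B)\hat\omega)_+}\Big)^2.\tag{3}$$

**Proposition 1.** For every $D$, $\mathbb P[v_{\rm ub}<v_\psi]\le\beta/2$. Moreover, let $\sigma^2=\mathbb E\langle\psi(X_1),\psi(X_2)\rangle^2$ and $\omega_\psi=\sigma/m+R^2/m^2$. With probability at least $1-\gamma$,
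$$v_{\rm ub}\le v_\psi+C\big(\sqrt{v_\psi\omega_\psi}+\omega_\psi\big),$$
where $C$ depends only on β and γ. For the features (2), $\sigma^2\le R^2(1+v_\psi)$.

*Proof.* In Appendix A.1.

We next bound the success of the attack.

**Proposition 2.** Let $M$ be ε-DP and put $\tau^*=\sup_{h\in\mathcal H}D(\varphi_\epsilon\circ h)$. Then for every $t$,
$$\mathbb P[T\ge t]\le\mathbb P[\mathrm{Bin}(m,\tau^*)\ge t].$$

*Proof.* In Appendix A.2.

Conditioning on $f$, as in [2, 7], gives the parameter $\varphi_\epsilon(\sup_hD(h))$. Proposition 2 moves the concave function $\varphi_\epsilon$ inside the expectation. This reduces the cost of a small shift from order $\sqrt v$ to order $v$.

**Proposition 3.** Let $\mathcal H=\{h:G(h)\le\alpha\}$.

(a) If $\chi^2(D\|G)\le v$, then $\Lambda(\alpha,\tau^*,v)\le\epsilon$.

(b) If $D\le e^cG$, then $\tau^*\le\varphi_\epsilon(\min\{1,e^c\alpha\})$.

(c) Suppose that $\epsilon=\Lambda(\alpha,\tau,v)>0$ and $u_+\le1/2$. There exist $D,G$ with $\chi^2(D\|G)=v$, an ε-DP mechanism and an attack for which $T\sim\mathrm{Bin}(m,\tau)$ exactly.

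*Proof.* In Appendix A.3.

The odds bound of [4] corresponds to recall at most $e^{c+\epsilon}\alpha$. The bound in (b) is strictly smaller whenever $\epsilon>0$. By (c), Proposition 2 and part (a) give the exact worst-case tail in the stated range, which includes every $\tau\le1/2$ with $\Lambda>0$.

### 4.2 Lower Bounds and Their Interpretation

**Definition 4.** An audit is *valid at level β* if $\mathbb P[\hat\epsilon>\epsilon]\le\beta$ for every $D$, every $\epsilon\ge0$ and every ε-DP mechanism.

**Theorem 1.** Algorithm 1 is valid at level β for every generator, partition and attack.

*Proof.* Let $M$ be ε-DP and let $v$ be the χ² divergence of the cell marginals. Proposition 3(a), applied on the set of cells, gives $\Lambda(\alpha,\tau^*,v)\le\epsilon$. Proposition 2 gives $\mathbb P[\tau_{\rm lb}>\tau^*]\le\beta/2$, and Proposition 1 gives $\mathbb P[v_{\rm ub}<v]\le\beta/2$. Outside these two events, monotonicity gives $\hat\epsilon\le\Lambda(\alpha,\tau^*,v)\le\epsilon$. ∎

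Several values of α can be tried with a union bound.

**Data without collisions.** For images, an embedding ψ is more natural than a partition. Let the attack choose a vector $e_i$ with $\|e_i\|\le1$ from $f$ and the earlier members, and record the score $S_i=\langle e_i,\psi(X_i)\rangle$. Define
$$\mathcal E(\epsilon,\rho)=\prod_{i=1}^m\Big(1+\frac{e^{-\epsilon}(S_i-\rho)_+-(\rho-S_i)_+}{4R}\Big),\qquad\hat\rho=\min\{R,\sqrt{v_{\rm ub}}\}.$$

**Theorem 2.** The audit $\hat\epsilon=\sup\{\epsilon\ge0:\mathcal E(\epsilon,\hat\rho)\ge2/\beta\}$, with $\sup\emptyset=0$, is valid at level β for every generator, bounded feature map and attack.

*Proof.* In Appendix A.4, which also gives an example with a positive limiting bound in dimension $m\ll d\ll m^2$.

**Measurement semantics.** Both theorems give ordinary lower confidence bounds on ε. A poor generator lowers the reported value, possibly to zero, but cannot invalidate it. No baseline classifier has to be assumed optimal.

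## 5 Evaluation

We evaluate CAGE analytically, against every valid audit. Let $\mathcal X=[k]$ with $k\ge\max\{m,3\}$, let $G$ be uniform, and put $\omega=\sqrt k/m$.

For $\theta\in(0,1/2]$, the mechanism $M_\theta$ releases a random set $f\subseteq[k]$. It includes each value independently, with probability $(1+\theta)/2$ if the value occurs among the members and $1/2$ otherwise. Its exact privacy parameter is $\epsilon=\ln\frac{1+\theta}{1-\theta}$. For $w<\theta^2$, write
$$L(w)=\Lambda\Big(\frac12,\frac{1+\theta}2,w\Big)=\ln\frac{1+\theta}{1-\sqrt{\theta^2-w}},$$
so that $L(0)=\epsilon$. We run CAGE with $\alpha=1/2$ and $h_i=\min\{1,k/(2|f|)\}\mathbf 1_f$. These choices use neither θ nor $D$.

**Theorem 3.** Let the mechanism be $M_\theta$.

(a) If $\omega\le1$ and $\chi^2(D\|G)\le v\le1$, then with probability at least $1-\gamma$ CAGE returns at least
$$\Lambda\Big(\frac12,\ \frac{1+\theta}2-C\Big(\frac1{\sqrt m}+\frac mk\Big),\ v+C(\sqrt{v\omega}+\omega)\Big),$$
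where $C$ depends only on β and γ.

(b) Every audit that is valid at level β satisfies the following, for all $0<w\le\theta^2/4$.

- (i) If $D=G$, then $\mathbb P[\hat\epsilon>L(w)]\le\beta+2w/\omega$.
- (ii) For each $\xi\in(0,1]$, some $D$ with $\chi^2(D\|G)\le(1+2\xi)w$ has $\mathbb P[\hat\epsilon>L(w)]\le\beta+1/(\xi^2kw)$.
- (iii) If $D=G$, then $\mathbb P[\hat\epsilon>0]\le\beta+2m^2/k$.

**Corollary 1.**

1. *Exact limit.* Fix θ and $0<v\le\theta^2/4$. Let $m\to\infty$ with $m=o(k)$ and $k=o(m^2)$. CAGE returns at least $L(v)-o_P(1)$, uniformly over $\chi^2(D\|G)\le v$. For any valid audit and any fixed $\rho>0$, some such $D$ has $\mathbb P[\hat\epsilon>L(v)+\rho]\le\beta+o(1)$.
2. *Rate.* Let $\beta\le1/10$, $k\ge m^{4/3}$ and $\Delta=\min\{\theta,(v+\omega)/\theta\}$. For every $D$ with $\chi^2(D\|G)\le v$, CAGE has $\epsilon-\hat\epsilon\le C_1\Delta$ with probability at least $0.9$. Every valid audit has $\epsilon-\hat\epsilon\ge C_2\Delta$ with probability at least $0.8$ for some such $D$. The constants $C_1,C_2>0$ depend only on β.

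*Proofs.* In Appendices A.5 and A.6.

For example, take $\epsilon=\ln3\approx1.10$ and $v=0.04$. The optimal limit is $L(v)\approx1.02$, and CAGE reaches it without knowing $v$. An auditor who knew $v$, inflated the false positive rate to its worst value $0.6$ and applied [7] would obtain $\ln2\approx0.69$.

## 6 Impact, Limitations and Future Directions

CAGE lets a data contributor lower-bound privacy loss after training without trusting a model of the distribution shift. It relies on i.i.d. audit members, as [4] does, and on features chosen without looking at those members or at $f$. The attack must be expressed in these features. When the density ratio is truly known, pointwise corrections [5] use more information and can give larger bounds.

Some loss of power is unavoidable for every mechanism. Suppose the auditor holds $m$ records drawn at random from $n$ training records. Condition on those $n$ records and on $f$. Sampling with replacement would give i.i.d. members and a constant mechanism, and it changes the law by at most $m^2/(2n)$ in total variation [15]. So any valid audit has $\mathbb P[\hat\epsilon>0]\le\beta+m^2/(2n)$.

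Our optimality results against arbitrary audits concern $M_\theta$. We do not claim that Theorem 2 or the constants in (3) are optimal, and we report no experiments. Finding features of dimension $o(m^2)$ that capture memorization in neural networks is the main practical question left open.

## A Proofs

### A.1 Proof of Proposition 1

Consider a U-statistic with symmetric kernel $K$. Put $A_1=\mathrm{Var}\,\mathbb E[K(X_1,X_2)\mid X_1]$ and $A_2=\mathrm{Var}\,K(X_1,X_2)$. By [16], its variance is
$$\frac{4(m-2)A_1+2A_2}{m(m-1)}\le\frac{4A_1}m+\frac{4A_2}{m^2}.$$

Write $v=v_\psi$, $a=R^2/m$ and $\Sigma=D(\psi\otimes\psi)$. The Hilbert–Schmidt norm of Σ is σ, so its operator norm is at most σ.

- $U_1$ has mean $v$, with $A_1\le\langle D(\psi),\Sigma D(\psi)\rangle\le\sigma v$ and $A_2\le\sigma^2$.
- $U_2$ has mean $\sigma^2$. The conditional mean of its kernel is $\langle\psi(X_1),\Sigma\psi(X_1)\rangle\in[0,R^2\sigma]$. Hence $A_1\le R^2\sigma^3$ and $A_2\le R^4\sigma^2$.

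By Chebyshev's inequality, with probability at least $1-2/B=1-\beta/2$,
$$|U_1-v|\le2\sqrt{B\tfrac\sigma m\big(v+\tfrac\sigma m\big)},\qquad|U_2-\sigma^2|\le2\sigma\sqrt{Ba(\sigma+a)}.\tag{4}$$
Since $2\sqrt{Ba(\sigma+a)}\le(\sigma+a)/2+2Ba$, the second inequality gives $\sigma^2\le2U_2+5Ba\sigma$. Thus $\sigma\le\sqrt{2U_2}+5Ba$, that is, $\sigma/m\le\hat\omega$. The first inequality then gives
$$\big(\sqrt{v+\hat\omega}-\sqrt{B\hat\omega}\big)^2\le U_1+(1+B)\hat\omega,$$
and so $v\le v_{\rm ub}$.

For the second claim, use (4) with $2/\gamma$ in place of $B$. It gives $\hat\omega\le C\omega_\psi$ and $U_1\le v+C(\sqrt{v\omega_\psi}+\omega_\psi)$, which we substitute into (3).

For the features (2), the kernel is $1/G_y-1$ if both points lie in cell $y$, and $-1$ if they lie in different cells. Since $\sum_yD_y^2/G_y=1+v$,
$$\sigma^2=\sum_yD_y^2/G_y^2-2(1+v)+1\le R^2(1+v).\qquad∎$$

### A.2 Proof of Proposition 2

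We find one fixed test that dominates every privately chosen test. We then substitute it one member at a time, as in Lindeberg's method.

**Lemma 1.** Let $M$ be $(\epsilon,\delta)$-DP. Let $V$ consist of $f$, the members other than $X_i$, and independent coins. Let $W\in[0,1]$ and $a,b:\mathcal X\to[0,1]$ be determined by $V$, with $e^\epsilon D(a)\le D(b)$ always. If also $D(b)\ge\lambda>0$ always, then
$$\mathbb E[Wa(X_i)]\le\mathbb E[Wb(X_i)]+\delta/\lambda.$$
If $\delta=0$, then $\mathbb E[Wa(X_i)]\le\mathbb E[Wb(X_i)]$ without any lower bound on $D(b)$.

*Proof.* For fixed $x,x'$, the variable $F=Wa(x)b(x')/D(b)$ is a function of $V$ with values in $[0,1/\lambda]$. Independence of the members and DP give
$$\mathbb E[F\mid X_i=x]\le e^\epsilon\,\mathbb E[F\mid X_i=x']+\delta/\lambda.$$
Integrate over independent $x,x'\sim D$. The left side becomes $\mathbb E[Wa(X_i)]$. The first term on the right becomes $\mathbb E[Wb(X_i)\,e^\epsilon D(a)/D(b)]\le\mathbb E[Wb(X_i)]$.

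When $\delta=0$, the bound on $F$ is not used. Apply the argument to $b+\lambda$ and let $\lambda\downarrow0$. ∎

**Lemma 2.** There is a function $j:\mathcal X\to[0,1]$ with $D(j)\le\tau^*$ such that
$$e^\epsilon D\big(h(1-j)\big)\le D\big((1-h)j\big)\quad\text{for all }h\in\mathcal H.$$

*Proof.* The set $J=\{j:0\le j\le1,\ D(j)\le\tau^*\}$ is convex and weakly compact in $L^2(D)$. The function $F(h,j)=D(e^\epsilon h(1-j)-(1-h)j)$ is affine and weakly continuous in each argument. For such a function on two convex sets, one of them compact, Sion's theorem [17] gives
$$\min_{j\in J}\sup_{h\in\mathcal H}F(h,j)=\sup_{h\in\mathcal H}\min_{j\in J}F(h,j).$$
For each $h$, the choice $j=\varphi_\epsilon\circ h$ lies in $J$ and makes the integrand zero. So the right side is at most zero. ∎

*Proof of Proposition 2.* Take independent uniform variables $\zeta_i$ on $[0,1]$. Realize the flags as $T_i=\mathbf 1\{\zeta_i\le h_i(X_i)\}$, and put $T_i'=\mathbf 1\{\zeta_i\le j(X_i)\}$. Define
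$$H_i=\sum_{l\le i}T_l+\sum_{l>i}T_l'.$$
Then $H_m=T$ and $H_0\sim\mathrm{Bin}(m,D(j))$.

Fix $i$. Let $V$ consist of $f$, the attack's coins and all $(X_l,\zeta_l)$ with $l\ne i$. Both $h_i$ and $Q=\sum_{l<i}T_l+\sum_{l>i}T'_l$ are determined by $V$. Let $\Phi(x)=\mathbf 1\{x\ge t\}$ and $W=\Phi(Q+1)-\Phi(Q)\in[0,1]$. Integrating over $\zeta_i$ gives
$$\mathbb E\Phi(H_i)-\mathbb E\Phi(H_{i-1})=\mathbb E\big[W\,(h_i-j)(X_i)\big].\tag{5}$$
Write $h_i-j=a-b$, where $a=h_i(1-j)$ and $b=(1-h_i)j$. By Lemmas 1 and 2, (5) is at most zero. Summing over $i$ and using $D(j)\le\tau^*$ proves the claim. ∎

### A.3 Proof of Proposition 3

**(a)** Fix $h\in\mathcal H$, and put $g=\varphi_\epsilon\circ h$, $\tau=D(g)$ and $z_0=1-e^{-\epsilon}$. By left-continuity it suffices to prove $\Lambda(\alpha,\tau,v)\le\epsilon$. We may assume $\tau>\alpha+\sqrt{v\alpha(1-\alpha)}$.

The expression $(1-z)g/(1-zg)$ equals $h$ at $z=z_0$ and is nonincreasing in $z$. Hence, for $z\in(z_0,1)$ and $y=zg$,
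$$G\Big(\frac y{1-y}\Big)\le\frac{z\alpha}{1-z}.$$
Let $r=dD/dG$, $Y=ry$, $Y'=r(1-y)$ and $u=z\tau$. Under $G$, the variables $Y$ and $Y'$ have means $u$ and $1-u$, and
$$4\,\mathrm{Cov}(Y,Y')\le\mathrm{Var}(Y+Y')=\mathrm{Var}(r)\le v.$$
By the Cauchy–Schwarz inequality,
$$u^2\le G\Big(\frac y{1-y}\Big)\,G(YY')\le\frac{z\alpha}{1-z}\Big(u(1-u)+\frac v4\Big).\tag{6}$$
Substituting $z=u/\tau$ and rearranging gives
$$(1-\alpha)u^2-(\tau-\alpha)u+\alpha v/4\ge0\quad\text{for all }u\in(z_0\tau,\tau).$$
This quadratic has two distinct roots. The larger is $u_+\le(\tau-\alpha)/(1-\alpha)\le\tau$, and the quadratic is negative just to its left. Therefore $z_0\tau\ge u_+$, which says that $\epsilon\ge\Lambda(\alpha,\tau,v)$.

**(b)** Jensen's inequality gives $D(\varphi_\epsilon\circ h)\le\varphi_\epsilon(D(h))$, and $D(h)\le\min\{1,e^c\alpha\}$.

**(c)** Write $u=u_+$ and $p=4u^2/(4u^2+v)$. Since $u^2$ is at least the product $\alpha v/(4(1-\alpha))$ of the two roots, we have $p\ge\alpha$.

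Let $G$ be uniform on $[0,1)$. Let $D$ have density $r_+=1+v/(2u)$ on $[0,p)$ and $1-2u\ge0$ elsewhere. This density has mean 1 and variance $v$ under $G$.

View $[0,p)$ as a circle. Independently for each $i$, the mechanism releases an arc $I_i$ of length α:

- If $X_i\ge p$, the arc is uniform.
- Otherwise, arcs that contain $X_i$ have $e^\epsilon$ times the density of the other arcs.

Relative to a uniform arc, all these densities lie in $[1/A,e^\epsilon/A]$, where $A=1+(e^\epsilon-1)\alpha/p$. So the mechanism is ε-DP.

Take $h_i=\mathbf 1_{I_i}$, and put $z=1-e^{-\epsilon}=u/\tau$ and $\kappa=z\alpha/(1-z)$. The flags are i.i.d. with success probability
$$p\,r_+\,\varphi_\epsilon(\alpha/p)=\frac1z\cdot\frac{p\,r_+}{1+p/\kappa}.$$
Because $u$ is a root, the two ends of (6) are equal: $u^2=\kappa(u(1-u)+v/4)$. It follows that
$$1+\frac p\kappa=\frac{4u+2v}{4u^2+v},\qquad\text{while}\qquad p\,r_+=\frac{u(4u+2v)}{4u^2+v}.$$
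The success probability is therefore $u/z=\tau$. ∎

### A.4 Proof of Theorem 2

The product is a betting statistic [18]. Its asymmetric payoff is the one used in sensitivity analysis with bounded odds ratios [19].

For $\rho\in[0,R]$, every factor lies in $[1/2,3/2]$ and is nonincreasing in ε and ρ. Let $M$ be ε-DP and $\rho_0=\sqrt{v_\psi}\le R$. Put $s(x)=\langle e_i,\psi(x)\rangle$ and
$$a=\frac{e^{-\epsilon}(s-\rho_0)_+}{4R},\qquad b=\frac{(\rho_0-s)_+}{4R}.$$
Then $e^\epsilon D(a)-D(b)=(\langle e_i,D(\psi)\rangle-\rho_0)/(4R)\le0$. Apply Lemma 1 with $W$ a constant multiple of the product of the first $i-1$ factors. By induction on $i$, $\mathbb E\,\mathcal E(\epsilon,\rho_0)\le1$.

If $\hat\epsilon>\epsilon$, then either $\hat\rho<\rho_0$ or $\mathcal E(\epsilon,\rho_0)\ge2/\beta$. These events each have probability at most $\beta/2$, by Proposition 1 and Markov's inequality respectively. ∎

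**Example.** Let $D=G$ be uniform on $\{\pm1\}^d$ and let $\psi(x)=x$. Let $f=\sum_iX_i+(\sqrt d/\mu)Z$, with $Z$ standard Gaussian and $\mu>0$ fixed. Take $e_i=f/\|f\|$. If $m=o(d)$ and $d=o(m^2)$, then
$$\hat\epsilon\ge\ln\frac{\mathbb E(\mu+Z_1)_+}{\mathbb E(-\mu-Z_1)_+}-o_P(1),$$
and the constant on the right is positive.

Indeed, $\sigma=R=\sqrt d$, so $\hat\rho\to0$ in probability by Proposition 1. Also $\mu\|f\|/d\to1$ in probability. The variable $(\mu/d)\langle f,X_i\rangle$ differs from $\tilde S_i=\mu+\langle Z,X_i\rangle/\sqrt d$ by a term with second moment at most $\mu^2m/d\to0$.

The $\tilde S_i$ are exchangeable $N(\mu,1)$ variables. Given the members, each pair is jointly Gaussian with correlation $\langle X_i,X_j\rangle/d$, which tends to zero in probability. Chebyshev's inequality therefore gives $m^{-1}\sum_iF(S_i-\hat\rho)\to\mathbb EF(\mu+Z_1)$ in probability, for the Lipschitz function $F(x)=e^{-\epsilon}x_+-(-x)_+$.

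Finally, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $m^{-1}\sum_iS_i^2=O_P(1)$. Hence
$$\ln\mathcal E(\epsilon,\hat\rho)\ge\frac m{4\sqrt d}\big(\mathbb EF(\mu+Z_1)-o_P(1)\big).$$
This diverges for every ε below the stated constant.

### A.5 Proof of Theorem 3

Let $N_y$ be the number of members equal to $y$.

**Part (a).** Given the members, $m^{-1}\sum_i\mathbf 1\{X_i\in f\}$ has mean $(1+\theta)/2$ and variance at most $\sum_yN_y^2/(4m^2)$. Moreover,
$$\mathbb E\sum_yN_y^2\le m+m^2(1+v)/k\le3m.$$
Given the members, $|f|/k$ has mean at most $1/2+m/(4k)$ and variance at most $1/(4k)$. The flagging coins contribute conditional variance at most $1/(4m)$ to $T/m$.

Three applications of Chebyshev's inequality give $T/m\ge(1+\theta)/2-C(m^{-1/2}+m/k)$ with probability at least $1-\gamma/2$. Hoeffding's inequality gives $\tau_{\rm lb}\ge T/m-\sqrt{\ln(2/\beta)/(2m)}$. Finally $\omega_\psi\le\sqrt2\,\omega+\omega^2\le3\omega$, so Proposition 1 bounds $v_{\rm ub}$ as required.

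**Part (b).** We build more private mechanisms that, on randomly perturbed distributions, produce exactly the observations of $M_\theta$. Random perturbation of the uniform law is standard in testing lower bounds [13]. Here the released model must be matched as well.

*Step 1: the distributions.* Put
$$s=\sqrt{\theta^2-w},\qquad r_\pm=1-s\pm\theta,\qquad\eta=\frac{\theta-s}{2\theta}.$$
Since $\theta-s\le w/\theta\le\theta/4$, we have $\eta\le1/8$ and $0<r_-<1<r_+\le9/8$.

Under a reference law $P_0$, let $r_1,\dots,r_k$ be i.i.d., equal to $r_-$ with probability η and to $r_+$ otherwise. Their mean is 1 and their variance is $4\theta^2\eta(1-\eta)=w$. The moments $\mu_n=\mathbb E_{P_0}r_1^n$ are log-convex with $\mu_0=\mu_1=1$, so
$$1\le\mu_{n+1}/\mu_n\le r_+.\tag{7}$$

Define a joint law of weights and members by
$$\nu(r,x_1,\dots,x_m)\propto P_0(r)\prod_{i=1}^m r_{x_i}.$$
It has three properties:

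- Given $r$, the members are i.i.d. from $D_r(y)\propto r_y$.
- The marginal law $\nu_X$ of the members is proportional to $\prod_y\mu_{N_y}$.
- Given the members, the $r_y$ are independent, and $r_y=r_+$ with probability $\pi_{N_y}$, where $\pi_n=(1-\eta)r_+^n/\mu_n$.

By (7), $\pi_n$ is nondecreasing in $n$.

*Step 2: the mechanisms.* Let $q_0=1/(2\pi_0)$ and $q_n=(1+\theta)/(2\pi_n)$ for $n\ge1$. The mechanism $M_r$ treats values independently. It includes $y$ with probability $q_{N_y}$ if $r_y=r_+$, and never otherwise. Direct calculation gives
$$q_0=\frac\theta{\theta+s},\qquad q_1=\frac{\theta(1+\theta)}{(\theta+s)r_+},\qquad1-q_1=\frac{s(1-s)}{(\theta+s)r_+}.$$
Since $q_n\le q_1$ for $n\ge1$, every $q_n$ lies in $(0,1)$.

We claim that all the ratios $q_{n+1}/q_n$ and $(1-q_{n+1})/(1-q_n)$ lie in
$$I=\Big[\frac{1-s}{r_+},\ \frac{1+\theta}{r_+}\Big],$$
an interval that contains 1. For $n=0$ the two ratios are its endpoints. For $n\ge1$, (7) gives $q_{n+1}/q_n\in[1/r_+,1]\subseteq I$, and
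$$1\le\frac{1-q_{n+1}}{1-q_n}\le1+\frac{q_1}{1-q_1}\Big(1-\frac1{r_+}\Big)=1+\frac{\theta(1+\theta)(\theta-s)}{s(1-s)r_+}\le1+\frac s{r_+}=\frac{1+\theta}{r_+}.$$
The last inequality holds because
$$\theta(1+\theta)(\theta-s)\le\tfrac32w\le\tfrac38\theta^2\le s^2(1-s).$$

Replacing a record raises one count and lowers another. The likelihood of any possible output changes by a quotient of two numbers in $I$, so by a factor of at most $(1+\theta)/(1-s)$. Thus every $M_r$ is $L(w)$-DP.

*Step 3: exact matching.* Draw $(r,X)\sim\nu$ and $f\sim M_r(X)$. Given $X$, the values are included independently with probabilities $\pi_{N_y}q_{N_y}$. These are the inclusion probabilities of $M_\theta$. Applying validity to each pair $(D_r,M_r)$ and averaging over $r$ gives
$$\mathbb P_{X\sim\nu_X,\ f\sim M_\theta(X)}[\hat\epsilon>L(w)]\le\beta.\tag{8}$$

*Proof of (i).* We compare $\nu_X$ with $G^m$. Multinomial counts are negatively associated, so the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations [20]. With expectations under $G^m$ and $N\sim\mathrm{Bin}(m,1/k)$,
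$$\mathrm{KL}(G^m\|\nu_X)=\ln\mathbb E\prod_y\mu_{N_y}-k\,\mathbb E\ln\mu_N\le k\,\mathbb E[\mu_N-1-\ln\mu_N]\le\frac k2\,\mathbb E(\mu_N-1)^2.$$
Taylor's theorem gives $0\le\mu_n-1\le\binom n2w\,r_+^{n-2}$. Let $N'\sim\mathrm{Bin}(m-2,1/k)$. Using $\binom{n+2}2\le3^n$, $r_+^2\le4/3$ and $m\le k$,
$$\mathbb E(\mu_N-1)^2\le\frac{w^2}{k^2}\binom m2\,\mathbb E\Big[\binom{N'+2}2r_+^{2N'}\Big]\le\frac{w^2m^2}{2k^2}\,\mathbb E\,4^{N'}\le\frac{e^3w^2m^2}{2k^2}.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{e^3/8}\;w/\omega\le2w/\omega$. Together with (8), this proves (i).

*Proof of (ii).* Let $t$ be the fraction of values with $r_y=r_-$. Since $1-\pi_n\le\eta$, the count $kt$ is stochastically dominated under ν by $\mathrm{Bin}(k,\eta)$. Chebyshev's inequality and $w\le\eta$ give
$$\nu[t>(1+\xi)\eta]\le\frac1{\xi^2kw}.$$
We may assume that the right side is below 1, since otherwise (ii) is trivial.

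We have $\chi^2(D_r\|G)=4\theta^2t(1-t)/(r_+-2\theta t)^2$, which increases on $[0,1/2]$. Also $r_+-2\theta\eta=1$ and $2\theta\eta\le1/8$. Hence, when $t\le(1+\xi)\eta$,
$$\chi^2(D_r\|G)\le\frac{(1+\xi)w}{(1-\xi/8)^2}\le(1+2\xi)w.$$
The left side of (8) is the average over $r$ of $\mathbb P[\hat\epsilon>L(w)]$ under $(D_r,M_\theta)$. Conditioning on $t\le(1+\xi)\eta$ raises this average by at most $1/(\xi^2kw)$. So some $r$ in that event satisfies (ii).

*Proof of (iii).* Define ν as before, but with $r_y=1\pm\theta$ equally likely under $P_0$. Let $M_r$ output the constant set $\{y:r_y=1+\theta\}$, so that it is 0-DP.

Conditioned on the members being distinct, they form a uniform distinct tuple. Each value then lies in $f$ independently, with probability $(1+\theta)/2$ if it is a member and $1/2$ otherwise. This is also the conditional law under $(G,M_\theta)$.

Since $D_r(y)\le3/k$, a repeated member has probability at most $3m^2/(2k)$ in either experiment. The two laws are therefore within that total variation distance, and validity at $\epsilon=0$ gives (iii). ∎

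### A.6 Proof of Corollary 1

**Exact limit.** Theorem 3(a) and continuity of Λ above its threshold give the first claim. For the second, apply (ii) with $w=v/(1+2\xi)$, where ξ is fixed and small enough that $L(w)\le L(v)+\rho$.

**Rate, upper bound.** Let $c_0>0$ be a small constant. If $v+\omega\ge c_0\theta^2$, it suffices that $\epsilon-\hat\epsilon\le\epsilon\le3\theta$.

Otherwise, note that $m^{-1/2}\le\omega$ and $m/k\le\omega$. By Theorem 3(a), with probability at least $0.9$,
$$\hat\epsilon\ge\ln\frac{1+\theta'}{1-s'},\qquad\theta'=\theta-C\omega,\quad v'=C(v+\omega),\quad s'=\sqrt{\theta'^2-v'}.$$
For small $c_0$ we have $\theta'\ge\theta/2$ and $v'<\theta'^2$. Since $s'\ge\theta'-v'/\theta'$,
$$\epsilon-\hat\epsilon\le(\theta-\theta')+2(\theta-s')\le C_1(v+\omega)/\theta.$$

**Rate, lower bound.** We have $\epsilon-L(w)\ge\theta-\sqrt{\theta^2-w}\ge w/(2\theta)$. Put $w_1=\min\{\theta^2/4,v/3\}$.

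- If $w_1\ge10\omega$, apply (ii) with $w=w_1$ and $\xi=1$. Here $kw\ge10$.
- Otherwise apply (i) with $w=\min\{\theta^2/4,\omega/20\}$. Here $\min\{\theta^2,v+\omega\}\le\min\{\theta^2,41\omega\}$.

In both cases $w$ is at least a constant multiple of $\min\{\theta^2,v+\omega\}$, and $\hat\epsilon\le L(w)$ with probability at least $0.8$. ∎

## B The Approximate DP Case

**Proposition 4.** Let $M$ be $(\epsilon,\delta)$-DP, and define $\tau^*$ as in Proposition 2. Let $\tau\ge\tau^*$ and $0<\kappa\le1-\tau$. For all integers $t$ and $\ell\ge1$,
$$\mathbb P[T\ge t+\ell-1]\le\mathbb P[\mathrm{Bin}(m,\tau+\kappa)\ge t]+\frac{m\delta}{\ell\kappa(1-\tau)}.$$

*Proof.* In Appendix A.2, replace $j$ by $j'=j+\kappa(1-j)$. The inequality of Lemma 2 still holds because $j'\ge j$, and $D(j')\le\tau+\kappa$. Since $h\le\varphi_\epsilon\circ h$, every $h\in\mathcal H$ satisfies
$$D((1-h)j')\ge\kappa(1-D(h))\ge\kappa(1-\tau).$$
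Take $\Phi(x)=\min\{1,(x-t+1)_+/\ell\}$, so that $0\le W\le1/\ell$. Lemma 1, applied to $\ell W$, bounds each difference (5) by $\delta/(\ell\kappa(1-\tau))$. Sum over $i$, and use $\mathbf 1\{x\ge t+\ell-1\}\le\Phi(x)\le\mathbf 1\{x\ge t\}$ for integers $x$. ∎

To audit at a given δ, fix in advance, for each $\tau<1$, values $t,\ell,\kappa$ that make the right side at most $\beta/2$. Reject τ when $T\ge t+\ell-1$, and never reject $\tau=1$. Let $\tau_{\rm lb}$ be the infimum of the values that are not rejected. Then $\mathbb P[\tau_{\rm lb}>\tau^*]\le\beta/2$. Propositions 1 and 3(a) do not involve the mechanism, so the proof of Theorem 1 gives $\mathbb P[\hat\epsilon>\epsilon]\le\beta$ for every $(\epsilon,\delta)$-DP mechanism, every $D$ and every $G$.
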